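# Ignoring Information with Sets of Probabilities: Tight Bounds in the Number of Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an agent whose uncertainty is a closed convex set $\mathcal P$ of distributions on a finite space can ignore an observation $X$ without raising her a priori minimax loss. Grünwald and Halpern showed that she can if every possible marginal of the outcome $Y$ extends to a distribution in $\mathcal P$ under which $X$ and $Y$ are independent. We determine how far this condition is from being necessary when she has $r\ge2$ actions. If $\mathcal P$ is the convex hull of fewer than $r(r+1)/2$ distributions, the condition holds whenever $X$ can be ignored in all problems with $r$ actions. With $r(r+1)/2$ distributions, this can fail. With no bound on their number, the failure can be almost total: among observations that are worthless in every problem with $r$ actions, the largest possible value in a problem with $n\ge r$ actions and losses in $[0,1]$ is $1-\Theta\big(\frac rn\log\frac{2n}r\big)$. If the distribution of $X$ is known, it is $1-\Theta(\sqrt{r/n})$. Finally, we relate the case $r=2$ to dilation and calibration.

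## 1 Introduction

Suppose that an agent must choose an action whose loss depends on an outcome $Y$, and that she may first look at a variable $X$. Is $X$ worth looking at? If she has a single probability distribution, bets settle the question. Either $X$ and $Y$ are independent, and $X$ is of no use in any decision, or $X$ helps her decide whether to accept some bet on $Y$.

Now suppose that she knows only that the distribution lies in a set $\mathcal P$. Grünwald and Halpern (2007; GH from now on) model this as a game in which a bookie picks a distribution from $\mathcal P$ before $X$ is drawn. The agent's equilibrium strategies are her *a priori minimax* decision rules. Extending their earlier work (2004), they prove that ignoring $X$ is such a rule, whatever the loss function, if $\mathcal P$ satisfies what we call the *independence condition*: every marginal on $Y$ that occurs in $\mathcal P$ also occurs in a member of $\mathcal P$ that makes $X$ and $Y$ independent (GH, Theorem 4.3). The journal version (2011, Theorem 5.1) likewise gives this as a sufficient condition.

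Can the theorem be improved to an equivalence? It can if we are free to enlarge the set of actions. But in GH the set of actions is fixed, and then the answer changes. Consider a variant of the Monty Hall problem. A car is equally likely to be behind each of three doors. Before the contestant does anything, the host opens an empty door, by a procedure unknown to her. This plainly helps her to pick a door: her chance of winning rises from $1/3$ to $1/2$.

Yet it is of no help in *any* choice between two actions. A decision rule assigns to each door the probability of taking the first action if that door is opened. The host can open the door with the median probability whenever it is empty. When it is not, he can randomize between the other two doors so as to induce the same probability. The contestant's action is then independent of the location of the car.

Call $\mathcal P$ *$r$-ignorable* if ignoring $X$ is a priori minimax optimal in every problem with $r$ actions. The example raises two questions. How complicated must $\mathcal P$ be in order to be $r$-ignorable without satisfying the independence condition? And how much can $X$ then be worth?

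We answer the first question exactly. The convex hull of fewer than $\binom{r+1}2$ distributions is $r$-ignorable only if it satisfies the independence condition, and this is false for $\binom{r+1}2$ distributions (Theorem 4.1).

Our main result answers the second question (Theorem 5.1). Scale losses to $[0,1]$. For all $2\le r\le n$, the most that $X$ can be worth in a problem with $n$ actions, given that $\mathcal P$ is $r$-ignorable, is
$$1-\Theta\Big(\frac rn\log\frac{2n}r\Big),$$
where the implied constants are absolute. So there is a constant $C$ such that, for every $r\geq 2$, some observation is worthless in all problems with $r$ actions, however high the stakes, and yet raises the guaranteed probability of success from at most $1\%$ to at least $99\%$ in a problem with $Cr$ actions. If the distribution of $X$ is known, the answer becomes $1-\Theta(\sqrt{r/n})$.

Comparing information by means of problems with a bounded number of actions goes back to Blackwell (1953). In his setting, as we just saw, two actions suffice to tell some information from none. Çelen (2012) and Wang (2024) compare experiments under ambiguity, and Iskandar (2026) studies the value of information for sets of probabilities. The closest work in spirit is that of de Oliveira, Ishii, and Lin (2026). They show that an agent who does not know how several sources are correlated can ignore all but one if there are two states and two actions, but in general not if there are more actions. As far as we know, neither of our two questions has been answered before.

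In Section 2 we set up the framework, and in Section 3 we characterize $r$-ignorability. Sections 4 and 5 answer the two questions. Section 6 draws consequences for dilation and calibration, and Section 7 concludes. The proofs are in the appendix.

## 2 Notation and Definitions

**Preliminaries:** The variables $X$ and $Y$ take values in finite sets $\mathcal X$ and $\mathcal Y$. We write $\Delta(S)$ for the distributions on $S$, and $[n]$ for $\{1,\dots,n\}$. Throughout, $\mathcal P\subseteq\Delta(\mathcal X\times\mathcal Y)$ is nonempty, closed, and convex, and $\mathcal P_{\mathcal Y}$ is the set of its marginals on $\mathcal Y$. Convexity is harmless, since passing to the convex hull does not change worst-case expected losses.

**Loss Functions and Decision Rules:** A loss function is a map $L:\mathcal Y\times\mathcal A\to\mathbb R$, where $\mathcal A$ is a finite set of actions. A decision rule is a map $\delta:\mathcal X\to\Delta(\mathcal A)$, and $L_\delta(x,y)=\sum_a\delta(x)(a)L(y,a)$. The a priori minimax loss is
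$$V(\mathcal P,L)=\min_\delta\max_{\Pr\in\mathcal P}E_{\Pr}[L_\delta].$$
Let $V_0(\mathcal P,L)$ be the same minimum taken over constant rules, which may randomize. By the minimax theorem,
$$V_0(\mathcal P,L)=\max_{q\in\mathcal P_{\mathcal Y}}\min_{a\in\mathcal A}E_q[L(Y,a)].\tag{1}$$
The *value* of $X$ is $\operatorname{val}(\mathcal P,L)=V_0(\mathcal P,L)-V(\mathcal P,L)\ge0$.

**Definition 2.1:** $\mathcal P$ is *$r$-ignorable* if $\operatorname{val}(\mathcal P,L)=0$ for every loss function $L$ with at most $r$ actions. ∎

**Garblings:** An *$r$-valued garbling* is a map $\kappa:\mathcal X\to\Delta([r])$. It defines a random variable $Z$ that, given $X=x$ and any value of $Y$, has distribution $\kappa(x)$. A decision rule with $r$ actions is an example.

## 3 Characterizing Ignorability

The number of actions matters because it bounds the dimension of what the agent can do. View a function $M:\mathcal X\times\mathcal Y\to\mathbb R$ as a matrix with rows $M(x,\cdot)$.

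**Definition 3.1:** A *witness* for $\mathcal P$ is a pair $(q,M)$ with $q\in\mathcal P_{\mathcal Y}$ such that $Mq=0$ and $E_{\Pr}[M]<0$ for all $\Pr\in\mathcal P$. It is an *$r$-witness* if the rows of $M$ lie in an affine subspace of dimension at most $r-1$. ∎

Thus each row is a bet on $Y$ that is fair under $q$, but an agent who lets $X$ select the bet expects to gain under every distribution in $\mathcal P$.

**Proposition 3.2:** *The following are equivalent.*

- (a) *$\mathcal P$ is $r$-ignorable.*
- (b) *For every $r$-valued garbling and every $q\in\mathcal P_{\mathcal Y}$, some $\Pr\in\mathcal P$ with $\Pr_{\mathcal Y}=q$ makes $Z$ and $Y$ independent.*
- (c) *$\mathcal P$ has no $r$-witness.*

Taking $Z=X$ shows that the independence condition holds iff $\mathcal P$ is $r$-ignorable for all $r$, that is, iff there is no witness at all. This converse to GH's theorem is a routine separation argument, and we claim no novelty for it. (A commented-out passage in the arXiv source of GH sketches such a converse using a finely discretized Brier score.) What matters for us is that in (b) the distribution may depend on the garbling.

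**Example 3.3:** Give the game show of the introduction $r+1$ doors, so that $\mathcal P$ consists of all distributions with $Y$ uniform and $X\neq Y$. For any $r$-valued garbling, the $r+1$ points $\kappa(x)$ lie in a space of dimension $r-1$. By Radon's theorem, there are two disjoint sets of doors whose images have a common convex combination. The host can always randomize within a set that does not contain the car, and so make $Z$ independent of $Y$. Hence $\mathcal P$ is $r$-ignorable.

It is not $(r+1)$-ignorable, since picking a random unopened door wins with probability $1/r$ rather than $1/(r+1)$. ∎

## 4 When the Independence Condition Is Necessary

The set in Example 3.3 has $r^{r+1}$ extreme points. The next theorem says how few are needed.

**Theorem 4.1:** *Let $r\ge2$.*

- (a) *Suppose that $\mathcal P$ is the convex hull of fewer than $\binom{r+1}2$ distributions, or that $\min(|\mathcal X|,|\mathcal Y|)\le r$. Then $\mathcal P$ is $r$-ignorable iff it satisfies the independence condition.*
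- (b) *There are $\binom{r+1}2$ distributions on $[r+1]\times[r+1]$, all with uniform marginals, whose convex hull is $r$-ignorable but not $(r+1)$-ignorable.*

Part (a) uses the rank-reduction argument that Barvinok (1995) and Pataki (1998) developed for semidefinite programs. It follows that if $\mathcal P$ is the convex hull of $k$ distributions and $X$ is useful at all, then $X$ is useful in a problem with $\lfloor(1+\sqrt{8k+1})/2\rfloor$ actions. By part (b), no smaller number suffices in general.

**Example 4.2:** For $r=2$, the construction in part (b) gives
$$\frac1{15}\begin{pmatrix}3&0&2\\0&3&2\\2&2&1\end{pmatrix},\qquad
\frac1{15}\begin{pmatrix}3&2&0\\2&1&2\\0&2&3\end{pmatrix},\qquad
\frac1{15}\begin{pmatrix}1&2&2\\2&3&0\\2&0&3\end{pmatrix}.$$
Under each of these distributions, guessing that $Y=X$ succeeds with probability $7/15$, while ignoring $X$ succeeds with probability $5/15$. Still, $X$ is worthless in every choice between two actions. No two distributions can have this effect. ∎

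## 5 The Value of Ignorable Information

In the examples so far, $X$ is worth little. One might therefore hope that GH's theorem has an approximate converse, so that an observation that is worthless for $r$ actions is never worth much. To see how far this is true, let
$$W(r,n)=\sup\{\operatorname{val}(\mathcal P,L):\ \mathcal P\text{ is $r$-ignorable},\ L:\mathcal Y\times[n]\to[0,1]\},$$
where $\mathcal X$ and $\mathcal Y$ range over all finite sets. Define $W^*(r,n)$ in the same way, but require all distributions in $\mathcal P$ to have the same marginal on $\mathcal X$.

**Theorem 5.1:** *Let $2\le r\le n$ and $\rho=r/n$. Then*

- (a) $\ \dfrac{\rho}{12}\ln\dfrac2\rho\ \le\ 1-W(r,n)\ \le\ 145\,\rho\ln\dfrac{16}\rho$;
- (b) $\ \frac12\sqrt\rho\ \le\ 1-W^*(r,n)\ \le\ \frac52\sqrt\rho$;
- (c) $\ W(r,n)\le2\sqrt{1-\rho}$, *and* $\ W(r,r+1)\ge1/\sqrt{8(r+1)}$.

So the worst case is governed by the ratio $\rho$. It tends to $0$ as $\rho\to1$ and to $1$ as $\rho\to0$. One additional action can be worth $\Theta(1/\sqrt r)$, and no more. All the lower bounds on $W$ and $W^*$ come from the following example.

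**Example 5.2:** There are $n$ treatments, each of which cures a given patient with probability $p$, independently of the others. Thus $\mathcal Y=\{0,1\}^n$, $\mathcal A=[n]$, and $L(y,a)=1-y_a$. The marginal on $\mathcal Y$ is the product distribution $q_p$ whose coordinates have mean $p$.

An expert recommends a treatment $X\in[n]$. All that is known about him is that his recommendation fails with probability at most $\eta$:
$$\mathcal P(p,\eta)=\{\Pr:\ \Pr\nolimits_{\mathcal Y}=q_p,\ \Pr(Y_X=0)\le\eta\}.$$
Let $\mathcal P^*(p,\eta)$ be the subset in which $X$ is uniform. Ignoring the expert has expected loss $1-p$, and following him has expected loss at most $\eta$. So for either set, if it is nonempty, the value of $X$ is at least $1-p-\eta$. ∎

The next result shows that a very reliable expert can nevertheless defeat any given rule with $r$ actions.

**Proposition 5.3:** *Let $2\le r\le n$ and $0<p<1$, and fix an $r$-valued garbling of $X\in[n]$.*

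- (a) *Some distribution with marginal $q_p$ on $\mathcal Y$ makes $Z$ and $Y$ independent and has $\Pr(Y_X=0)\le16\,e^{-pn/(144r)}$.*
- (b) *Some distribution with marginal $q_p$ on $\mathcal Y$ makes $Z$ and $Y$ independent, makes $X$ uniform, and has $\Pr(Y_X=0)\le(r+1)/(pn)$.*

Part (b) follows from the sampling lemma for linear programs (Clarkson 1995; Gärtner and Welzl 2001).

Part (a) is the main technical step. Geometrically, it says that for any $n$ points in $\mathbb R^{r-1}$ there is a fixed point that is almost a convex combination of a random sample of them. The expected weight needed on unsampled points decays exponentially in $pn/r$. Examples such as the vertices of a simplex, each repeated $n/r$ times, show that this is the right exponent up to a constant.

The proof considers a dual solution, which assigns a vector in $\mathbb R^r$ to each outcome, and asks how much a noisy copy of that vector reveals about the outcome. If the dual value is large, it must reveal a lot. The Brascamp–Lieb inequality, whose connection with entropy is explained by Carlen and Cordero-Erausquin (2009), shows that it cannot. To apply the inequality we use the reweighting lemma of Cohen et al. (2015), a relative of Forster's (2002) normalization. Forster's normalization has also been used to find centerpoints (arXiv:2612.19446).

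## 6 Dilation and Calibration

The case $r=2$ is closely related to dilation (Seidenfeld and Wasserman 1993) and to GH's notion of calibration. We identify an update rule with the set $\mathcal R(x)\subseteq\Delta(\mathcal Y)$ that it announces on seeing $x$, and compare rules by these sets.

A rule is *calibrated* relative to $\mathcal P$ if, for each $\Pr\in\mathcal P$ and each announced set $\mathcal R$, the distribution of $Y$ given that $\mathcal R$ is announced belongs to $\mathcal R$. It is *sharply calibrated* if, in addition, no other calibrated rule announces a subset of $\mathcal R(x)$ for every $x$.

**Corollary 6.1:** *Suppose that $\mathcal P_{\mathcal Y}=\{q\}$ and that $\Pr(X=x)>0$ for all $\Pr\in\mathcal P$ and all $x$. Then $\mathcal P$ is 2-ignorable iff $q\in(\mathcal P\mid Z=z)_{\mathcal Y}$ for every garbling and every value $z$ of positive probability. In that case, the only sharply calibrated rule is the one that always announces $\{q\}$.*

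For $n\ge5$, the corollary applies to $\mathcal P^*(\frac32\sqrt{2/n},\sqrt{2/n})$, by Propositions 3.2 and 5.3(b). A doctor who sees only a sharply calibrated forecast then cures a fraction $\frac32\sqrt{2/n}$ of her patients. One who follows the expert cures a fraction of at least $1-\sqrt{2/n}$.

## 7 Discussion

GH showed that the right way to update a set of probabilities depends on what the bookie knows. We have seen that whether there is any point in updating also depends on how many options the agent has. The independence condition asks for one distribution that defeats every decision rule. The bookie needs only a distribution that defeats the rule actually being used. For a fixed number of actions, these requirements agree under the hypotheses of Theorem 4.1(a), and Theorem 5.1 measures how far apart they can be otherwise.

One consequence is that bets are not an adequate test of relevance for a minimax agent. She may refuse to pay anything for $X$ before any single decision to accept or reject a bet, and still pay almost the whole stake for it before a choice from a longer menu.

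We have not optimized the constants, and we do not know the exact order of $W(r,n)$ when $n-r$ is large but $o(r)$. Example 5.2 also uses $2^n$ outcomes. It would be interesting to know how few outcomes suffice for the same rates.

## A Proofs

**Proposition 3.2:** *The following are equivalent: (a) $\mathcal P$ is $r$-ignorable; (b) for every $r$-valued garbling and $q\in\mathcal P_{\mathcal Y}$, some $\Pr\in\mathcal P$ with marginal $q$ makes $Z$ and $Y$ independent; (c) $\mathcal P$ has no $r$-witness.*

**Proof:** Assume (b). Let $L$ have at most $r$ actions, and let $q$ attain the maximum in (1). Any rule $\delta$ is a garbling, so some $\Pr\in\mathcal P$ with marginal $q$ makes the chosen action independent of $Y$. Then $E_{\Pr}[L_\delta]\ge\min_aE_q[L(Y,a)]=V_0$. This gives (a).

Next, suppose that $(q,M)$ is an $r$-witness. The affine hull of the rows of $M$ is orthogonal to $q$ and has dimension at most $r-1$. So it contains points $w_1,\dots,w_r$ whose convex hull includes every row. Put $L(y,j)=w_j(y)$, and let $\delta(x)$ express row $x$ as a convex combination of the $w_j$. Then $L_\delta=M$, so $V<0$. By (1), $V_0\ge0$. Thus (a) implies (c).

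Finally, suppose that (b) fails for $\kappa$ and $q$. The joint distributions of $(Z,Y)$ induced by $\mathcal P$ form a compact convex set disjoint from $\{\pi\times q:\pi\in\Delta([r])\}$. Separating the two sets gives $N:[r]\times\mathcal Y\to\mathbb R$ and a constant $c$ such that
$$E_{\Pr}[N(Z,Y)]<c\le E_q[N(j,Y)]\qquad\text{for all }\Pr\in\mathcal P\text{ and }j\in[r].$$
Let $w_j=N(j,\cdot)-E_q[N(j,Y)]$ and $M(x,\cdot)=\sum_j\kappa(x)(j)\,w_j$. Then $Mq=0$ and $E_{\Pr}[M]\le E_{\Pr}[N(Z,Y)]-c<0$, so $(q,M)$ is an $r$-witness. Thus (c) implies (b). ∎

**Theorem 4.1:** *(a) If $\mathcal P$ is the convex hull of $k<\binom{r+1}2$ distributions, or $\min(|\mathcal X|,|\mathcal Y|)\le r$, then $r$-ignorability is equivalent to the independence condition. (b) Some $\binom{r+1}2$ distributions on $[r+1]^2$ with uniform marginals have a convex hull that is $r$-ignorable but not $(r+1)$-ignorable.*

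**Proof:** (a) The independence condition implies $r$-ignorability by Proposition 3.2(b). Suppose that the condition fails, so that there is a witness $(q,M)$. Its $|\mathcal X|$ rows lie in a space of dimension $|\mathcal Y|-1$. So it is an $r$-witness if $\min(|\mathcal X|,|\mathcal Y|)\le r$.

Now let $\mathcal P$ be the convex hull of $\Pr_1,\dots,\Pr_k$. Choose a witness whose rank $s$ is minimal, and write $M=AB^\top$, where $A$ and $B$ each have $s$ linearly independent columns. Since $Mq=0$, we have $B^\top q=0$.

If $\binom{s+1}2>k$, then some nonzero symmetric $s\times s$ matrix $S$ satisfies the $k$ linear equations $E_{\Pr_i}[ASB^\top]=0$. It has a nonzero real eigenvalue, so after rescaling, $I-S$ is singular. Then $(q,A(I-S)B^\top)$ is a witness of smaller rank, a contradiction. Hence $\binom{s+1}2\le k<\binom{r+1}2$. So $s\le r-1$, and we have an $r$-witness.

(b) Let $m=r+1$, let $J$ be the $m\times m$ all-ones matrix, and let $h_1,\dots,h_m$ be the columns of $H=I-J/m$. For $i<j$, define
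$$\Pr\nolimits_{ij}=J/m^2-t\,(h_ih_j^\top+h_jh_i^\top),$$
where $t>0$ is small enough to keep all entries nonnegative. (Example 4.2 has $t=1/5$.) Each $h_i$ sums to zero, so these are distributions with uniform marginals. Let $\mathcal P$ be their convex hull.

Suppose that the rows of $M$ sum to zero, and put $S=H(M+M^\top)H$. Then $E_{\Pr_{ij}}[M]=-tS_{ij}$. So $M$, together with the uniform $q$, is a witness iff all off-diagonal entries of $S$ are positive. The matrix $M=-H$ has this property. It has $r+1$ rows, so $\mathcal P$ is not $(r+1)$-ignorable.

For an arbitrary witness, $S$ is symmetric and its rows sum to zero. Hence every nonzero $u$ with $\sum_iu_i=0$ satisfies
$$2u^\top Mu=u^\top Su=-\sum_{i<j}S_{ij}(u_i-u_j)^2<0 .$$
In particular $u^\top M\ne0$. So the $r+1$ rows of $M$ are affinely independent, and there is no $r$-witness. ∎

To prove Proposition 5.3 we need two lemmas. In both, $0<p<1$ and $Y\in\{0,1\}^n$ has distribution $q_p$.

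The first lemma uses the geometric Brascamp–Lieb inequality (Ball 1989). It states that if $b_1,\dots,b_n\in\mathbb R^r$ are unit vectors, $\ell_x>0$, and $\sum_x\ell_xb_xb_x^\top=I$, then every probability density $\chi$ on $\mathbb R$ satisfies
$$\int_{\mathbb R^r}\prod_x\chi(\langle\gamma,b_x\rangle)^{\ell_x}\,d\gamma\le1.\tag{2}$$

**Lemma A.1:** *Let $n\ge r$, and let $v_1,\dots,v_n\in\mathbb R^r$ be such that any $r$ of them are linearly independent. Let $0<\eta\le1$. Suppose that $g:\{0,1\}^n\to\mathbb R^r$ satisfies*
$$\langle g(y),v_x\rangle\le1-y_x\quad\text{and}\quad E\langle g(Y),v_x\rangle\ge\eta\qquad\text{for all }x,y.$$
*Then $p\le144\,(r/n)\ln(16/\eta)$.*

**Proof:** Write $\rho=r/n$, $\ell=2\rho$, $\beta=\eta/16$, and $\Lambda=\ln(1/\beta)\ge\ln16$.

*Step 1: reweighting.* We include a proof of the case of Lemma 1 of Cohen et al. (2015) that we need. For $s\in(-\infty,0]^n$, let
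$$H(s)=\sum_xe^{s_x}v_xv_x^\top,\qquad\Psi(s)=\ln\det H(s)-\ell\sum_xs_x.$$
Keeping only the $r$ terms of $H(s)$ with the largest $s_x$ shows that $\ln\det H(s)\ge c+\rho\sum_xs_x$ for a constant $c$. Hence $\Psi(s)\ge c+\rho\sum_x|s_x|$, and $\Psi$ has a minimizer $s$. At this point, put
$$z_x=e^{s_x/2},\qquad a_x=z_xH^{-1/2}v_x,\qquad\ell_x=|a_x|^2>0.$$
Then $\sum_xa_xa_x^\top=I$, and so $\sum_x\ell_x=r$. Since $\partial\Psi/\partial s_x=\ell_x-\ell$, we have $\ell_x\le\ell$, with equality whenever $z_x<1$. So at most $r/\ell=n/2$ indices have $z_x<1$.

Let $G=H^{1/2}g(Y)$ and $F_x=\langle G,a_x\rangle=z_x\langle g(Y),v_x\rangle$. Then $F_x\le1-Y_x$ and $EF_x\ge z_x\eta>0$. Writing $S=\sum_xE\max(F_x,0)$, we get
$$S\ge\eta n/2=8\beta n,\qquad\sum_xE|F_x|\le2S.\tag{3}$$

*Step 2: adding noise.* Fix $t\in(0,1)$ and let $\sigma=t/\sqrt{2\Lambda\ell}$. Let $\Gamma=G+\sigma\xi$, where $\xi$ is a standard Gaussian vector in $\mathbb R^r$ independent of $Y$. Put $b_x=a_x/\sqrt{\ell_x}$ and $\xi_x=\langle\xi,b_x\rangle$, so that $\xi_x$ is standard normal.

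Let $B_x$ be the event that $\langle\Gamma,a_x\rangle=F_x+\sigma\sqrt{\ell_x}\,\xi_x$ exceeds $t$. Since $F_x\le0$ when $Y_x=1$,
$$\Pr(B_x)\ge\tfrac12\Pr(F_x>t),\qquad\Pr(B_x,\,Y_x=1)\le p\Pr(\xi_x>\sqrt{2\Lambda})\le p\beta.\tag{4}$$

Let $\varphi$ be the standard normal density, and define
$$\chi(u)=(1-\beta)\varphi(u)+\frac{\beta}{\pi(1+u^2)},\qquad K(\gamma)=\sigma^{-r}\prod_x\chi\big(\langle\gamma,b_x\rangle/\sigma\big)^{\ell_x},$$
$$T(y,\gamma)=\prod_{x:\ \langle\gamma,a_x\rangle>t}e^{p/2}\,2^{-y_x}.$$
By (2), $\int K\le1$. For each fixed $\gamma$, we have $E\,T(Y,\gamma)\le1$, because the $Y_x$ are independent and $e^{p/2}(1-p/2)\le1$.

Let $d(\gamma\mid y)$ be the density of $\Gamma$ given $Y=y$. Then
$$E\left[\frac{T(Y,\Gamma)K(\Gamma)}{d(\Gamma\mid Y)}\right]=\int E[T(Y,\gamma)]\,K(\gamma)\,d\gamma\le1.$$
Since $\sum_x\ell_x=r$ and $\sum_x\ell_x\xi_x^2=|\xi|^2$, we have $d(\Gamma\mid Y)=\sigma^{-r}\prod_x\varphi(\xi_x)^{\ell_x}$. Jensen's inequality for the logarithm therefore gives
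$$\sum_x\Big(\frac p2\Pr(B_x)-\ln2\cdot\Pr(B_x,\,Y_x=1)\Big)\le\sum_x\ell_x\,E\,D(m_x),$$
where $m_x=F_x/(\sigma\sqrt{\ell_x})$ and $D(m)=\int\varphi(u)\ln\frac{\varphi(u)}{\chi(m+u)}\,du$. Combining this with (4),
$$\frac p4\sum_x\Pr(F_x>t)-p\beta n\le\sum_xE\big[\ell_xD(m_x)\big].\tag{5}$$

*Step 3: integrating over $t$.* Keeping only the Gaussian part of $\chi$ gives
$$D(m)\le-\ln(1-\beta)+m^2/2\le2\beta+m^2/2.$$
Keeping only the other part, and using the concavity of the logarithm, gives
$$D(m)\le\Lambda+\ln\pi-\tfrac12\ln(2\pi e)+\ln(2+m^2)\le\Lambda+\ln(2+m^2).$$
Now $m_x^2=2\Lambda\ell F_x^2/(\ell_xt^2)$. For $c\ge0$, the function $\lambda\mapsto\lambda\ln(2+c/\lambda)$ is increasing. Also $\ell_x\le\ell$, and $\ln(2+2\Lambda)\le\Lambda$ because $\Lambda\ge\ln16$. Hence
$$\ell_xD(m_x)\le\begin{cases}\ell\,\big(2\beta+\Lambda F_x^2/t^2\big)&\text{if }t>|F_x|,\\[2pt]\ell\,\big(2\Lambda+2\ln(|F_x|/t)\big)&\text{if }t\le|F_x|.\end{cases}$$
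The integral of the right side over $t\in(0,1)$ is at most
$$\ell\big(2\beta+\Lambda|F_x|+(2\Lambda+2)|F_x|\big)\le\ell\big(2\beta+4\Lambda|F_x|\big).$$
Since $F_x\le1$, we have $\sum_x\int_0^1\Pr(F_x>t)\,dt=S$. Integrating (5) and using (3), we obtain
$$\frac{pS}8\le\frac{pS}4-p\beta n\le\ell\,(2\beta n+8\Lambda S)\le9\ell\Lambda S.$$
Thus $p\le72\ell\Lambda=144\rho\Lambda$. ∎

The second lemma is a form of the sampling lemma of Clarkson and of Gärtner and Welzl.

**Lemma A.2:** *Let $U$ be a subspace of $\mathbb R^n$ of dimension at most $d$. Suppose that for each $y$ we have $f_y\in U$ with $f_y(x)\le1-y_x$ for all $x$. Then $E\sum_xf_Y(x)\le d/p$.*

**Proof:** For $B\subseteq[n]$, let
$$K_B=\{f\in U:\ f\le1\text{ everywhere and }f\le0\text{ on }B\}.$$
Call $f$ *better* than $f'$ if it has a larger sum of coordinates, or the same sum and a smaller Euclidean norm. The polyhedron $K_B$ contains $0$, and the sum is bounded above on it. So it has a unique best element $f^B$.

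The elements of $K_\emptyset$ that are better than $f^B$ form a convex set. This set misses the intersection of the sets $\{f\in U:f(x)\le0\}$ for $x\in B$, all of which contain $0$. By Helly's theorem, it already misses the intersection over some $B_0\subseteq B$ with $|B_0|\le d$. Hence $f^{B\setminus\{x\}}=f^B$ for $x\in B\setminus B_0$. It follows that at most $d$ elements $x\in B$ have $f^{B\setminus\{x\}}(x)>0$.

Now take $B=\{x:Y_x=1\}$. The event $x\in B$ is independent of $B\setminus\{x\}$, so
$$p\sum_x\Pr\big(f^{B\setminus\{x\}}(x)>0\big)\le d.$$
Finally, $f_Y\in K_B$, and $f^B(x)>0$ implies $x\notin B$. Therefore
$$\sum_xf_Y(x)\le\sum_xf^B(x)\le\#\{x:f^B(x)>0\}\le\#\{x:f^{B\setminus\{x\}}(x)>0\}.$$
Taking expectations completes the proof. ∎

**Proposition 5.3:** *For every $r$-valued garbling of $X\in[n]$, some distribution with marginal $q_p$ makes $Z$ and $Y$ independent and has (a) $\Pr(Y_X=0)\le16e^{-pn/(144r)}$. Some such distribution has (b) $X$ uniform and $\Pr(Y_X=0)\le(r+1)/(pn)$.*

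**Proof:** Let $v_x=\kappa(x)\in\mathbb R^r$, and write $\mu_y$ for the distribution of $X$ given $Y=y$. Then $Z$ and $Y$ are independent iff $\sum_x\mu_y(x)v_x$ does not depend on $y$.

(a) Suppose first that any $r$ of the $v_x$ are linearly independent. Consider the following linear program in the variables $\mu_y\ge0$ and $\zeta\in\mathbb R^r$:
$$\text{minimize }E\sum_x\mu_Y(x)(1-Y_x)\quad\text{subject to}\quad\sum_x\mu_y(x)v_x=\zeta\text{ for all }y,\quad\sum_j\zeta_j=1.$$
The coordinates of each $v_x$ sum to $1$, so the constraints force each $\mu_y$ to be a distribution. The program is feasible, since every $\mu_y$ can be taken uniform, and its value $\eta$ lies in $[0,1]$.

Attach multipliers $q_p(y)g(y)$ to the first group of constraints. Linear programming duality gives a $g$ with $\langle g(y),v_x\rangle\le1-y_x$ for all $x,y$ and $Eg(Y)=(\eta,\dots,\eta)$. Thus $E\langle g(Y),v_x\rangle=\eta$ for every $x$. If $\eta>0$, Lemma A.1 yields $\eta\le16e^{-pn/(144r)}$.

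Any garbling is a limit of garblings of the kind just considered. By compactness, the corresponding distributions have a convergent subsequence, and its limit has the required properties.

(b) Minimize the same objective over $\mu_y\ge0$, subject to
$$\sum_x\mu_y(x)v_x=\frac1n\sum_xv_x\text{ for all }y,\qquad E\mu_Y(x)=\frac1n\text{ for all }x.$$
This program is again feasible and bounded. By duality, there are $g$ and $\psi\in\mathbb R^n$ such that $f_y(x)=\langle g(y),v_x\rangle+\psi_x$ is at most $1-y_x$, and the value of the program is $\frac1nE\sum_xf_Y(x)$. All the $f_y$ lie in a subspace of dimension at most $r+1$. By Lemma A.2, the value is at most $(r+1)/(pn)$. ∎

**Theorem 5.1:** *For $2\le r\le n$ and $\rho=r/n$: (a) $\frac\rho{12}\ln\frac2\rho\le1-W(r,n)\le145\rho\ln\frac{16}\rho$; (b) $\frac12\sqrt\rho\le1-W^*(r,n)\le\frac52\sqrt\rho$; (c) $W(r,n)\le2\sqrt{1-\rho}$ and $W(r,r+1)\ge1/\sqrt{8(r+1)}$.*

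**Proof:** We first prove the three lower bounds on $W$ and $W^*$, using Example 5.2.

For (a), take $p=144\rho\ln(16/\rho)$. If $p\ge1$, there is nothing to prove. Otherwise, Propositions 5.3(a) and 3.2 show that $\mathcal P(p,\rho)$ is nonempty and $r$-ignorable. So $1-W\le p+\rho\le145\rho\ln(16/\rho)$.

For (b), take $p=\frac32\sqrt\rho$, which we may again assume is less than $1$. Then $(r+1)/(pn)\le\sqrt\rho$. By Proposition 5.3(b), $\mathcal P^*(p,\sqrt\rho)$ is nonempty and $r$-ignorable. So $1-W^*\le\frac52\sqrt\rho$.

For (c), let $n=r+1$ and $p=\frac12$. Given an $r$-valued garbling, the $n$ points $\kappa(x)$ are affinely dependent. So there is a $w\in\mathbb R^n$ with
$$\sum_xw_x=0,\qquad\sum_xw_x\kappa(x)=0,\qquad\sum_x|w_x|=1.$$
Given $Y=y$, draw $X$ from the distribution $|w_x|+\operatorname{sgn}(\langle w,y\rangle)\,w_x$. Then $Z$ is independent of $Y$. Szarek (1976) proved that $E|\sum_x\epsilon_xw_x|\ge\|w\|_2/\sqrt2$ for independent uniform signs $\epsilon_x$. Hence
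$$\Pr(Y_X=1)=\tfrac12+E|\langle w,Y\rangle|=\tfrac12+\tfrac12E\Big|\sum_x\epsilon_xw_x\Big|\ge\tfrac12+\frac1{\sqrt{8n}}.$$
So $\mathcal P(\frac12,\frac12-\frac1{\sqrt{8n}})$ is nonempty and $r$-ignorable, and the value of $X$ is at least $1/\sqrt{8n}$.

We now prove the upper bounds on $W$ and $W^*$. Let $\mathcal P$ be any $r$-ignorable set, and let $L:\mathcal Y\times[n]\to[0,1]$. Put
$$u_a=1-L(\cdot,a),\qquad p=1-V_0,\qquad\theta=1-V,$$
so that $\operatorname{val}(\mathcal P,L)=\theta-p$. By (1), some $q\in\mathcal P_{\mathcal Y}$ has $E_qu_a\le p$ for all $a$. Let $\delta$ be an a priori minimax rule.

Suppose that we split the actions into at most $r$ groups $G_j$, and let $Z$ be the group of the action chosen by $\delta$. By Proposition 3.2(b), some $\Pr\in\mathcal P$ with marginal $q$ makes $Z$ and $Y$ independent. The expected utility of $\delta$ under $\Pr$ is at least $\theta$, so
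$$\theta\le\sum_j\Pr(Z=j)\,E_q\max_{a\in G_j}u_a,\tag{6}$$
where an empty maximum is $0$. If $p=0$, then (6) gives $\theta=0$, so we assume that $p>0$.

*Part (a).* Let $N=\lceil n/\lfloor r/2\rfloor\rceil$, so that $2/\rho\le N\le4/\rho$. Split the actions into $\lfloor r/2\rfloor$ blocks of size at most $N$. For a subset $G$ of a block $B$, let
$$\Phi(G)=E_q\prod_{a\in G}(1-u_a)\ \le\ 1-E_q\max_{a\in G}u_a.$$
Choose $G\subseteq B$ uniformly at random. Since $1-u/2\ge2^{-u}$ on $[0,1]$, Jensen's inequality gives
$$E\,\Phi(G)=E_q\prod_{a\in B}(1-u_a/2)\ge2^{-pN}.$$
Adding or removing one action changes $\Phi$ by at most $p$. By the Efron–Stein inequality, the variance of $\Phi(G)$ is at most $Np^2/4$. By Chebyshev's inequality, each of $\Phi(G)$ and $\Phi(B\setminus G)$ falls below $2^{-pN}-p\sqrt N$ with probability at most $1/4$. So every block can be cut into two groups for which neither does, and (6) gives
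$$1-\theta\ge2^{-pN}-p\sqrt N.$$

Let $p_0=(\log_2N)/(4N)$. If $p<p_0$, then
$$1-\theta\ge N^{-1/4}-p_0\sqrt N\ge p_0.$$
To check the last inequality, put $s=N^{1/4}$. The inequality then reads $(s^{-1}+s^{-3})\log_2s\le1$, and the two terms on the left are at most $0.54$ and $0.18$. Thus, whether or not $p<p_0$,
$$1-\operatorname{val}(\mathcal P,L)=(1-\theta)+p\ge p_0\ge\frac\rho{16}\log_2\frac2\rho\ge\frac\rho{12}\ln\frac2\rho .$$

*Part (b).* Suppose that the marginal on $\mathcal X$ is the same throughout $\mathcal P$. Then so is the distribution of the action chosen by $\delta$. If $p>\frac12$, then $1-\operatorname{val}(\mathcal P,L)>\frac12$ and we are done.

Otherwise, let $h=\lfloor1/(2p)\rfloor\ge1/(4p)$. Put the $\min(n,(r-1)h)$ most probable actions into $r-1$ groups of size at most $h$, and put the rest into one last group. The first $r-1$ groups have total probability at least $\min(1,\rho/(8p))$. Each of them has $E_q\max_au_a\le hp\le\frac12$. By (6), $1-\theta\ge\frac12\min(1,\rho/(8p))$. Therefore
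$$1-\operatorname{val}(\mathcal P,L)\ge\min\Big(\frac12,\ p+\frac\rho{16p}\Big)\ge\frac{\sqrt\rho}2 .$$

*Part (c).* Let $j=n-r$. The bound is trivial if $j=0$ or $j>n/2$. Otherwise, let $h=\lfloor n/(2j)\rfloor\ge n/(4j)$, and choose $j$ disjoint blocks of $2h$ actions.

Within a block, pair up the actions, and put one of each pair into $S$ and the other into $T$, independently at random. The function $D=\frac1h(\sum_{a\in S}u_a-\sum_{a\in T}u_a)$ has mean square at most $1/h$ at every outcome. So for some choice of $S$ and $T$, we have $E_q|D|\le h^{-1/2}$. Put
$$u'_a=u_a+\max(-D,0)\ \text{ for }a\in S,\qquad u'_a=u_a+\max(D,0)\ \text{ for }a\in T.$$
Do this in every block, and put $u'_a=u_a$ outside the blocks. Then $u'_a\ge u_a$ and $E_qu'_a\le p+h^{-1/2}$ for all $a$. In each block, $\sum_{a\in S}u'_a=\sum_{a\in T}u'_a$.

The $n$ vectors $w_a=E_qu'_a-u'_a$ therefore satisfy $j$ affine dependencies with disjoint supports. So their affine hull has dimension at most $n-1-j=r-1$. Let $M(x,\cdot)=\sum_a\delta(x)(a)\,w_a$. Then $Mq=0$, and $E_{\Pr}[M]\le p+h^{-1/2}-\theta$ for all $\Pr\in\mathcal P$. Since $\mathcal P$ has no $r$-witness,
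$$\theta-p\le h^{-1/2}\le2\sqrt{j/n}=2\sqrt{1-\rho}.\qquad∎$$

**Corollary 6.1:** *If $\mathcal P_{\mathcal Y}=\{q\}$ and every $x$ has positive probability throughout $\mathcal P$, then $\mathcal P$ is 2-ignorable iff $q\in(\mathcal P\mid Z=z)_{\mathcal Y}$ for every garbling and every $z$ of positive probability. In that case, always announcing $\{q\}$ is the only sharply calibrated rule.*

**Proof:** By positivity, an event $Z=z$ that has positive probability under one member of $\mathcal P$ has positive probability under all. Every member has marginal $q$. So the indicator of this event is independent of $Y$ under $\Pr\in\mathcal P$ iff $(\Pr\mid Z=z)_{\mathcal Y}=q$. The indicator is itself a 2-valued garbling, and the equivalence follows from Proposition 3.2(b).

Now suppose that $\mathcal P$ is 2-ignorable and that a calibrated rule announces $\mathcal R$ for some $x$. Conditioning on the event that $\mathcal R$ is announced shows that $q\in\mathcal R$. The rule that always announces $\{q\}$ is calibrated, and it is strictly narrower than every other calibrated rule. So it is the only one that is sharply calibrated. ∎
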